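# The Scaling Exponent of Channel Polarization over Finite Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input alphabet of a discrete memoryless channel is a finite Abelian group $G$, Arıkan's polar transform drives the Blackwell measure toward that of a channel which reveals the input modulo a subgroup. The worst-case speed of this convergence is determined up to absolute constants. Let $r$ be the largest order of an element of $G$. After $n$ steps, the expected entropic distance to the nearest limit channel is at most $2\log|G|\cdot 2^{-n/\mu}$, with $\mu=O(\log^2 r)$. For every $G$, a single fixed channel shows that this order of $\mu$ cannot be improved, even as $n\to\infty$. The worst-case scaling exponent is therefore $\Theta(\log^2 r)$, whatever the size of $G$. In particular, binary-input multiple-access channels have a scaling exponent bounded independently of the number of users. If the inputs are first multiplied by random units known to the receiver, then $\mu$ is bounded by one absolute constant for all groups and all channels. In both cases, polar codes come within $\varepsilon$ of the symmetric capacity at block length $(2\log|G|/\varepsilon)^{O(\mu)}$. The upper bounds combine a supermartingale with an entropic Freiman–Ruzsa inequality. The absolute constants are very large.

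## I. Introduction

Arıkan's polar transform [1] turns $N=2^n$ copies of a binary-input channel into $N$ channels, most of which are nearly perfect or nearly useless. Goela and Raginsky [2] describe this process through the Blackwell measure, the law of the posterior distribution of the input. They obtain supermartingales from inequalities for functionals of that measure. As directions for further work, they name multi-user channels, the asymptotics of multi-level polarization, and the channel-valued process itself.

These directions meet when the input alphabet is a finite Abelian group $G$. For example, a multiple-access channel with $m$ binary users has $G=\mathbb F_2^m$. The possible limits of the process are the channels that reveal the input modulo a subgroup. The present paper asks how fast these limits are approached, and which feature of $G$ governs the speed. The answer is the *exponent* $r$ of $G$, that is, the largest order of an element.

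### A. Overview of contributions

Sec. II defines a functional $\Psi(W)$ that measures the distance from a channel $W$ to the nearest limit channel. For binary inputs it is the smaller of the capacity and its complement. Sec. III compares $\Psi$ with the entropy moved by one polar step. Writing $W_n$ for the polarization process, the main results are as follows.

- **Upper bound.** Sec. IV proves that every channel over every $G$ satisfies
$$\mathbf E\,\Psi(W_n)\le 2\log|G|\cdot 2^{-n/(\mu_0\log^2 r)},\qquad n\ge0,$$
where $\mu_0$ is an absolute constant (Theorem 2).

- **Scrambled inputs.** If the channel input is multiplied by a random unit known to the receiver, the factor $\log^2r$ disappears. Over a finite field of any size, random nonzero multipliers give two-level polarization with scaling exponent at most $\mu_0$.

- **Lower bound.** Sec. V constructs, for every $G$, a fixed channel with $\mathbf E\,\Psi(W_n)\ge c\,2^{-Cn/\log^2r}$ for all $n$ (Theorem 3). The worst-case scaling exponent over $G$ is thus $\Theta(\log^2 r)$.

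- **Codes.** Sec. VI converts the upper bounds into block lengths (Theorem 4). For $m$ binary users, joint successive cancellation comes within $\varepsilon$ of the symmetric sum capacity at a block length polynomial in $m/\varepsilon$. The decoding cost remains polynomial in $|G|=2^m$.

### B. Relation to prior work

For binary inputs, polynomial speed in $N$ was established in [3], [4]. The upper bounds $4.714$ and $4.63$ on the scaling exponent appear in [5], [6], and nothing here improves them. Prime alphabets were treated in [7]–[9], with bounds on the exponent that depend on the alphabet size. The argument of Guruswami and Velingker [7] already rests on an entropy sumset inequality.

Polarization to subgroups was found in [10], [11], and for multiple-access channels in [12]. Nasser [13] proved convergence of the Blackwell measure. We know of no published speed estimate of the above form for Arıkan's transform that is uniform in the rank of $G$.

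Randomizing the transform to remove intermediate levels goes back to [14]. Splitting the input into binary layers, or using large kernels [15], gives much better constants than ours. Those methods change the construction, whereas our subject is the $2\times2$ transform acting on the whole group.

Our main tool, Theorem 1, is an inequality of polynomial Freiman–Ruzsa type, and no priority is claimed for it. Gowers, Green, Manners and Tao [16], [17] proved such an inequality with constant $O(r^3)$. A logarithmic dependence on $r$ is announced in the title of a preprint of Correia [18], which we know only through a citation. We give a proof because we need a version for invariant channels with an absolute constant. It follows the strategy of [16], [17]: a decrement argument, near-independence of row and column sums, and the Balog–Szemerédi–Gowers lemma. Abbe, Sandon, Shashkov and Viazovska [19] earlier applied [16] to a polarization argument for Reed–Muller codes.

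The lower bound is motivated by the fact that the entropy of a real Gaussian performs a simple random walk under the transform. See [20], [21] for continuous alphabets and for slow polarization on the circle.

### C. Frequently used notation

Throughout, $G$ is a finite Abelian group of exponent $r\ge2$, and output alphabets are finite. Logarithms are to base 2. The letters $c,C$ denote positive absolute constants that may change from line to line. For a subgroup $K$, the variable $U_K$ is uniform on $K$. Convolution is denoted by $*$.

## II. Channels over a Group

### A. The Blackwell measure and the polar transform

**Definition 1 (Blackwell measure).** A *channel* $W=(X\mid Y)$ is a pair of random variables with $X\in G$. Its *Blackwell measure* $\mathsf m_W$ is the law of the posterior $\pi_Y=P_{X|Y}(\cdot\mid Y)$. We write $V\equiv W$ if $\mathsf m_V=\mathsf m_W$, and put $H(W)=H(X\mid Y)$.

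A discrete memoryless channel (DMC) is identified with the pair obtained from a uniform input. Its symmetric capacity is $I(W)=\log|G|-H(W)$. A random variable on $G$ is regarded as a channel with constant output.

**Definition 2 (Polar transform).** For independent channels $V=(X\mid Y)$ and $W=(X'\mid Y')$, let
$$V\boxplus W=(X+X'\mid Y,Y'),\qquad V\circledast W=(X'\mid X+X',Y,Y').$$
Put $W^-=W\boxplus W$ and $W^+=W\circledast W$, and let $W^{\boxplus m}$ be the sum of $m$ independent copies. The *polarization process* starts at $W_0=W$ and moves from $W_n$ to $W_n^-$ or $W_n^+$ according to a fair coin.

By the chain rule, there is a number $\Delta(W)\ge0$, the *entropy gap*, such that
$$H(W^-)=H(W)+\Delta(W),\qquad H(W^+)=H(W)-\Delta(W).\tag{1}$$

### B. Invariant channels

Let $\Gamma$ be any group of automorphisms of $G$ that contains the multiplications by all units modulo $r$. The smallest choice is $\Gamma=\mathbb Z_r^\times$, which preserves every subgroup. For $G=\mathbb F_q$ one may also take $\Gamma=\mathbb F_q^\times$, which preserves only $\{0\}$ and $G$.

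**Definition 3 (Invariance and scrambling).** Write $\gamma W=(\gamma X\mid Y)$. The channel $W$ is *$\Gamma$-invariant* if $\gamma W\equiv W$ for all $\gamma\in\Gamma$. The *scrambled channel* is $W^\Gamma=(\gamma X\mid \gamma,Y)$, where $\gamma$ is uniform on $\Gamma$ and independent of $(X,Y)$.

The channel $W^\Gamma$ is $\Gamma$-invariant and has the same entropy as $W$. For a DMC, it is realized by sending $\gamma^{-1}x$ in place of $x$. Every invariant channel satisfies $-W\equiv W$.

### C. Functionals of channels

As in [2], a function $f$ of the posterior induces the functional $\int f\,d\mathsf m_W$. Besides entropy, we use two such functionals. The first is the *doubling*
$$\sigma(W)=\mathbf E\,[H(\pi_Y*\pi_Y)-H(\pi_Y)].$$
The second is defined for each subgroup $K$:
$$\begin{aligned}\Psi_K(W)&=H(X\bmod K\mid Y)+\big[\log|K|-H(X\mid X\bmod K,Y)\big]\\&=2H(X\bmod K\mid Y)+\log|K|-H(W).\end{aligned}\tag{2}$$
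Both terms in the first line are nonnegative. They vanish together exactly when every posterior is uniform on a coset of $K$.

**Definition 4 (Scaling exponent).** Let $\Psi(W)=\min_K\Psi_K(W)$, and let $\Psi_\Gamma(W)$ be the minimum over $\Gamma$-invariant subgroups. The *scaling exponent* of $W$ is
$$\mu(W)=\inf\{\mu>0:\ \mathbf E\,\Psi(W_n)=O(2^{-n/\mu})\},$$
where the implied constant may depend on $W$ and $\mu$. Let $\mu(G)$ be the supremum of $\mu(W)$ over DMCs with input alphabet $G$.

Taking $K=\{0\}$ shows that $\Psi\le\Psi_\Gamma\le\log|G|$.

**Lemma 1 (Properties of $\Psi_K$).** For every homomorphism $\psi$ defined on $G$,
$$\big|H(\psi(X)\mid Y)-\log|\psi(K)|\big|\le\Psi_K(W).$$
Moreover, $\Psi_K(W_n)$ is a supermartingale.

*Proof.* The first claim follows from (2) and the bounds
$$H(\psi(X)\mid Y)\le H(X\bmod K\mid Y)+\log|\psi(K)|,$$
$$H(X\mid X\bmod K,Y)\le H(\psi(X)\mid Y)+\log|K\cap\ker\psi|.$$
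For the second, take two copies of $W$ and condition on their outputs. Then
$$H\big((X_1+X_2)\bmod K\big)+H(X_2\bmod K\mid X_1+X_2)\le H(X_1\bmod K,\ X_2\bmod K).$$
Combine this with (1) and the second line of (2). ∎

Thus $\Psi$ controls the entropies of all homomorphic images of the input simultaneously.

**Example 1 (Erasure channel).** If the input is erased with probability $z$, then $\Psi_K=z\log|G/K|+(1-z)\log|K|$. A polar step maps $z$ to $z^2$ or $2z-z^2$. If $z\in[\frac14,\frac34]$, one of these values stays in that interval. Starting from $z=\frac12$, we therefore have $\mathbf E\,\Psi(W_n)\ge 2^{-n}/4$.

## III. Functional Inequalities

### A. Entropy of sums

For independent channels $V=(X\mid Y)$ and $W=(X'\mid Y')$, define
$$a(V,W)=H(V\boxplus W)-H(W)=I(X;X+X'\mid Y,Y'),$$
$$d(V,W)=H(X-X'\mid Y,Y')-\tfrac12H(V)-\tfrac12H(W).$$
The two arguments are always taken to be independent copies. Neither quantity changes if a function of a channel's output is added to its input. The second is the entropic Ruzsa distance, averaged over pairs of posteriors.

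We have $\Delta(W)=a(W,W)$ and $\Psi_K(W)=2d(W,U_K)$. If $-W\equiv W$, then
$$d(V,W)=a(V,W)+\tfrac12\big(H(W)-H(V)\big).\tag{3}$$

Data processing gives the Kaimanovich–Vershik inequality [22]
$$a(V,W\boxplus W')\le a(V,W).\tag{4}$$
Since $a(V,W)\le a(V\boxplus V',W)=a(V,V'\boxplus W)+a(V',W)$, it follows that
$$a(V\boxplus V',W)\le a(V,W)+a(V',W),\qquad a(V,W)\le a(V,V')+a(V',W).\tag{5}$$
Say that $V'$ *refines* $V$ if it has the same input and its output determines that of $V$. Because conditioning reduces entropy, in that case
$$a(V',W)\le a(V,W),\qquad a(W,V)\le a(W,V')\le a(W,V)+H(V)-H(V').\tag{6}$$
We also have
$$a(V,W^+)\le a(V,W)+a(-V,W).\tag{7}$$
Indeed, let $X_1,X_2$ be the inputs of two copies of $W$, and condition on the outputs of all three channels. The left side of (7) is $I(X;X+X_2,X_1-X)$, and these two observations are independent given $X$.

Three known inequalities for $G$-valued random variables are needed. First, if $Z$ is independent of the pair $(A,B)$, then [23]
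$$H(A+B)\le H(A+Z)+H(B-Z)-H(Z).\tag{8}$$
In particular, $d$ satisfies the triangle inequality. Second, any pair $(A,B)$ satisfies the entropic Balog–Szemerédi–Gowers inequality [24], [16, Lemma A.2]
$$\sigma\big((A\mid A+B)\big)\le 3I(A;B)+2H(A+B)-H(A)-H(B).\tag{9}$$
Third, for independent $A,B$ and any integer $u\ne0$, [17, Lemma A.3(ii)] gives
$$H(A-uB)-H(A)\le C(1+\log|u|)\,d(A,B).\tag{10}$$
We also use the standard fact that $d(A,A)=0$ only if $A$ is uniform on a coset of a subgroup [24].

### B. Integer linear transforms

Let $W^{(1)},\dots,W^{(N)}$ be independent channels with input vector $X$ and joint output $Y$. For $\mathsf M\in GL_N(\mathbb Z)$, put $U=\mathsf MX$. The channels
$$V_i=(U_i\mid U_1,\dots,U_{i-1},Y),\qquad 1\le i\le N,$$
are said to be *derived* by $\mathsf M$. Their entropies sum to $\sum_vH(W^{(v)})$. Channels derived from $\Gamma$-invariant channels are $\Gamma$-invariant, because automorphisms commute with integer matrices.

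Put $\Delta_m(W)=H(W^{\boxplus m})-H(W)\ge0$, so that $\Delta_2=\Delta$. The next lemma is a form of the multidistance chain rule of [17].

**Lemma 2 (Chain rule for entropy gaps).** Take $m$ independent copies $(X^t,U^t)$ of the above system, and let $Y$ now denote all their outputs. Put $\bar X=\sum_tX^t$ and $\bar U=\mathsf M\bar X$. Then
$$\sum_i\Delta_m(V_i)+I(\bar X;U_1^1,\dots,U_1^m\mid\bar U_1,Y)\le\sum_v\Delta_m(W^{(v)}).$$

*Proof.* Write $\mathcal I$ for the mutual information term. Since $\mathsf M$ is invertible,
$$\sum_vH\big((W^{(v)})^{\boxplus m}\big)=H(\bar U\mid Y)=H(V_1^{\boxplus m})+\mathcal I+H(\bar U\mid U^1_1,\dots,U^m_1,Y).$$
Expand the last entropy by the chain rule. In the term for $\bar U_i$, condition further on all $U^t_l$ with $l<i$. This bounds the entropy from below by $\sum_{i\ge2}H(V_i^{\boxplus m})$. Now subtract $\sum_vH(W^{(v)})=\sum_iH(V_i)$. ∎

For invariant channels, the size of the coefficients in a linear form does not matter.

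**Lemma 3 (Arbitrary coefficients).** Take $N$ copies of a $\Gamma$-invariant channel $W$, and let $S=W^{\boxplus N}$.

1. For any integers $c_v$, the channel $R=(\sum_vc_vX_v\mid Y)$ satisfies
$$H(R)-H(S)\le a(R,S)\le5\Delta(S).$$
2. Every derived channel $V_i$ satisfies $d(V_i,W)\le5N^2\Delta(W)$.

*Proof.* Each integer $c$ is congruent modulo $r$ to $u+u'+e$, where $u,u'$ are units and $e\in\{0,1\}$. To see this, choose $e$ so that $c-e$ is even. Then choose $u$ different from $0$ and from $c-e$ modulo each prime divisor of $r$.

Hence $\sum_vc_vX_v=A+B+E$, where $(A\mid Y)\equiv(B\mid Y)\equiv S$ and $E$ is a subsum of $\sum_vX_v$. Let $Z_1,Z_2,Z_3$ be the inputs of three further copies of $S$, and condition on all outputs. Two applications of (8) give
$$H(A+B+E+Z_1)\le2\Delta(S)+H(E+Z_1-Z_2-Z_3).$$
The last entropy is at most $H(S^{\boxplus4})$, which is at most $H(S)+3\Delta(S)$ by (5). Since $H(R)\le H(R\boxplus S)$, part 1 follows.

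With $N=1$, part 1 says that $a(cW,W)\le5\Delta(W)$ for every integer $c$. By (5) and (6),
$$H(V_l)-H(W)\le a(V_l,W)\le5N\Delta(W)\qquad\text{for all }l.$$
The left sides sum to zero, so $H(W)-H(V_i)\le5N(N-1)\Delta(W)$. Part 2 now follows from (3). ∎

### C. Channels with small doubling

The doubling $\sigma$ adds two samples from the same posterior, whereas $\Delta$ adds samples from independent posteriors. An erasure channel has $\sigma=0$ even when $\Delta>0$. The next lemma passes from the first quantity to the second. By (1) and Lemma 2,
$$J(W):=H(W^{-+})-H(W^{+-})=2\Delta(W)-\Delta(W^-)-\Delta(W^+)\ge0.$$

**Lemma 4 (Two-step inequality).** If $-W\equiv W$, then
$$\Delta(W^{+-})\le5J(W)+64\,\sigma(W).$$

*Proof.* Provided in Appendix A. ∎

### D. The entropy gap controls the distance to a subgroup

**Lemma 5 (Decrement).** There is an absolute constant $\eta>0$ with the following property. For every $\Gamma$-invariant $W$, there is a $\Gamma$-invariant $V$ such that
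$$\Delta(V)\le(1-\eta)\Delta(W),\qquad d(V,W)\le C\Delta(W).$$

*Proof.* Put $\delta=\Delta(W)$. If $\delta=0$, take $V=W$. Otherwise fix $L=2^{11}$, $k=2^L$, $N=2^k$ and $m=2^{k/2}$. Index $N$ copies of $W$ by $v\in\{0,1\}^k$, and consider the forms
$$S=\sum_vX_v,\qquad R_p=\sum_v(v_1+\dots+v_p)X_v.$$

*Step 1: a finite family of candidates.* Fix the following invertible integer matrices:

- the $2\times2$ matrix of the polar transform;
- an $m\times m$ matrix whose first row consists of ones;
- for each $p=2^j$ with $0\le j<L$, an $N\times N$ matrix whose first three rows are $S,R_{2p},R_p$.

Matrices of the third kind exist because the columns indexed by $0,e_{p+1},e_1$ form a $3\times3$ minor of determinant $1$.

A *candidate* is a channel obtained from $W$ by at most $k$ successive derivations, each applying one of these matrices to copies of the current channel. Each derivation multiplies $\Delta$ by at most $N$, by Lemma 2. Lemma 3 and the triangle inequality then give $d(V,W)\le C\delta$ for every candidate.

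Suppose that all candidates have $\Delta(V)>(1-\eta)\delta$. By Lemma 2, the average gap of the channels derived by one matrix is at most the gap of their parent. Induction on the number of derivations yields
$$\Delta(V)=\delta+O(\eta\delta)\qquad\text{for every candidate }V.\tag{11}$$
All implied constants are absolute, and $\eta$ will be chosen last.

*Step 2: a scale with little entropy growth.* Let $h_j=H(R_{2^j}\mid S,Y)$ for $0\le j\le L$. Since $(R_1\mid S,Y)\equiv(W^{\boxplus N/2})^+$, equation (1) and Lemma 3 give
$$h_0=H(W^{\boxplus N})-2\Delta(W^{\boxplus N/2}),\qquad h_L\le H(W^{\boxplus N})+5\Delta(W^{\boxplus N}).$$
For small $\eta$, (11) implies $h_L-h_0\le8\delta$. Hence $h_{j+1}-h_j\le8\delta/L$ for some $j<L$.

Put $p=2^j$, $A=R_p$ and $B=R_{2p}-R_p$. Permuting the coordinates of $v$ shows that $H(B\mid S,Y)=H(A\mid S,Y)=h_j$.

*Step 3: near-independence.* Split the $k$ coordinates into two halves, the first containing $1,\dots,p$ and the second containing $p+1,\dots,2p$. This arranges the $X_v$ in an $m\times m$ array. The form $A$ is a function of the row sums, and $B$ is a function of the column sums.

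Apply Lemma 2 with the $m\times m$ matrix acting on each row:
$$I(A;B\mid S,Y)\le m\Delta_m(W)-\sum_{i=1}^m\Delta_m(V_i)=O(\eta\delta).$$
The last equality uses (11) and the identity $\Delta_m(V)=\sum_{0\le l<k/2}\Delta(V^{\boxplus2^l})$.

*Step 4: contradiction.* The channel $F=(A\mid A+B,S,Y)$ is a candidate. Apply (9) for each value of $(S,Y)$ and average:
$$\sigma(F)\le3I(A;B\mid S,Y)+2(h_{j+1}-h_j)\le16\delta/L+O(\eta\delta).$$
By (11), $J(F)=O(\eta\delta)$. Lemma 4 therefore gives
$$\Delta(F^{+-})\le1024\,\delta/L+O(\eta\delta)=\delta/2+O(\eta\delta).$$
Since $F^{+-}$ is also a candidate, this contradicts (11) when $\eta$ is small enough. ∎

**Theorem 1 (Entropy gap and distance to a subgroup).** There is an absolute constant $\kappa_0\ge1$ such that:

1. $\Psi_\Gamma(W)\le\kappa_0\Delta(W)$ for every $\Gamma$-invariant channel $W$;
2. $\Psi(W)\le\kappa_0(\log r)\,\Delta(W)$ for every channel $W$.

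*Proof.* Iterating Lemma 5 gives invariant channels $V^{(t)}$ with $\Delta(V^{(t)})\le(1-\eta)^t\Delta(W)$. Summing a geometric series gives $d(W,V^{(t)})\le C\Delta(W)$ for all $t$.

The simplex of posteriors is compact. Along a subsequence, the Blackwell measures of $V^{(t)}$ therefore converge weakly to a $\Gamma$-invariant measure $\mathsf m$. The function $d$ is continuous and nonnegative on pairs of posteriors, and
$$\iint d(\pi,\pi')\,\mathsf m(d\pi)\,\mathsf m(d\pi')=\lim_t\Delta(V^{(t)})=0.$$
So $d(\pi,\pi')=0$ for all $\pi,\pi'$ in the support of $\mathsf m$, and each such $\pi$ is uniform on a coset. Since $d(U_K,U_{K'})=0$ forces $K=K'$, these are all cosets of one subgroup $K$. This subgroup is $\Gamma$-invariant because $\mathsf m$ is. Along the subsequence,
$$\Psi_K(W)=2d(W,U_K)=2\lim_td(W,V^{(t)})\le C\Delta(W),$$
which proves part 1.

For part 2, take $\Gamma=\mathbb Z_r^\times$. Then $\Psi_K(W^\Gamma)=\Psi_K(W)$ for every $K$. The gap $\Delta(W^\Gamma)$ is the average, over units $1\le u<r$, of
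$$H(X+uX'\mid Y,Y')-H(W).$$
Apply (10) with $A=X$ and $B=-X'$ for each value of $(Y,Y')$, and average. This gives $\Delta(W^\Gamma)\le C(\log r)\Delta(W)$. Now apply part 1 to $W^\Gamma$. ∎

## IV. The Speed of the Polarization Process

Theorem 1 forces the entropy martingale to take steps comparable to $\Psi$. Lemma 1 confines the same martingale to a window whose width is also comparable to $\Psi$. Together these facts give exponential decay in $n$.

**Theorem 2 (Speed of polarization).** There is an absolute constant $\mu_0\ge1$ with the following property. For every $G$, every channel $W$ and every $n\ge0$,
$$\mathbf E\sqrt{\Psi(W_n)}\le2\cdot2^{-n/\mu}\sqrt{\Psi(W)},\qquad \mathbf E\,\Psi(W_n)\le2\log|G|\cdot2^{-n/\mu},\tag{12}$$
where $\mu=\mu_0\log^2r$. If $W$ is $\Gamma$-invariant, in particular if it is scrambled, then (12) holds for $\Psi_\Gamma$ with $\mu=\mu_0$.

*Proof.* In the first case, put $\psi_t=\Psi(W_t)$ and $\kappa=\kappa_0\log r$. In the second, put $\psi_t=\Psi_\Gamma(W_t)$ and $\kappa=\kappa_0$. Then $\psi_t\le\kappa\Delta(W_t)$ for all $t$.

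As a minimum of supermartingales, $\psi_t$ is a supermartingale, and so is $\sqrt{\psi_t}$. We may therefore assume that $\psi_0>0$, and choose the unit of entropy so that $\psi_0=1$. Let $K$ attain the minimum at time $0$, and put
$$R_t=\Psi_K(W_t),\qquad M_t=H(W_t)-\log|K|.$$
Then $R_0=1$, $\psi_t\le R_t$ and $|M_t|\le R_t$. Also $R_{t+1}\le2R_t$, since $R_t$ is a nonnegative supermartingale driven by a fair coin.

Let $\tau$ be the first time at which $\psi_t\le\frac12$ or $R_t\ge2$, and let $T=\lceil128\kappa^2\rceil$. Up to time $\tau$, the martingale $M_t$ is bounded by $4$ and has increments of size at least $1/(2\kappa)$. By orthogonality of increments,
$$16\ge\mathbf E\,M_{\tau\wedge T}^2\ge\frac{T\,\mathbf P(\tau>T)}{4\kappa^2}.$$
Hence $\mathbf P(\tau\le T)\ge\frac12$.

We have $\sqrt x=\frac12(1+x)-\frac12(1-\sqrt x)^2$. The subtracted term exceeds $0.04$ when $x\le\frac12$ or $x\ge2$. Applying this to $\psi_\tau$ or to $R_\tau$, as appropriate, gives
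$$\sqrt{\psi_{\tau\wedge T}}\le\tfrac12(1+R_{\tau\wedge T})-0.04\cdot\mathbf 1_{\{\tau\le T\}}.$$
By optional stopping, $\mathbf E\sqrt{\psi_T}\le\mathbf E\sqrt{\psi_{\tau\wedge T}}\le0.98$.

The argument can be restarted from $W_T,W_{2T},\dots$. In the original units, this yields
$$\mathbf E\sqrt{\psi_n}\le0.98^{\lfloor n/T\rfloor}\sqrt{\psi_0}.$$
Since $0.98^{35}<\frac12$, the first bound in (12) holds with $\mu=5000\kappa^2$. The second follows because $\psi_0,\psi_n\le\log|G|$. ∎

**Example 2 (Finite fields).** Let $G=\mathbb F_q$, and scramble any channel by $\Gamma=\mathbb F_q^\times$. For every prime power $q$, the resulting process satisfies
$$\mathbf E\min\{H(W_n),\ \log q-H(W_n)\}\le2\log q\cdot2^{-n/\mu_0}.$$

## V. A Slowly Polarizing Channel

Consider smooth noise on $\mathbb Z_r$ whose width lies far between $1$ and $r$. Each polar step changes the width by a factor of about $2^{\pm1/2}$, so the logarithm of the width performs a random walk on an interval of length $\log r$. The difficulty is to keep this description valid for unlimited time, although wrap-around and discreteness introduce errors at every step.

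### A. Two parameters

In this section, $e(x)=\exp(2\pi ix/r)$, and channels on $\mathbb Z_r$ have strictly positive posteriors. Both polar steps preserve positivity. For a complex random variable $z$ of mean zero, put
$$Q(z)=\max\big\{\mathbf E|z|^2,\ \tfrac12(\mathbf E|z|^4)^{1/2}\big\}.$$
Then $\sqrt Q$ is a norm, and conditional expectation does not increase it.

Let $z_1,\dots,z_m$ be independent, with mean zero, second absolute moments at most $t$, and fourth absolute moments at most $t'$. Expansion gives $\mathbf E|\sum z_i|^4\le mt'+3m(m-1)t^2$, and hence
$$m\,Q\Big(\frac1m\sum_iz_i\Big)\le t+\sqrt{t'/m}.\tag{13}$$
If $Q(z_1),Q(z_2)\le q$, the same expansion and the bound $Q(z_1z_2)\le2q^2$ give
$$Q\Big(\frac{z_1+z_2}2\Big)\le\frac q2,\qquad Q(z_1+z_2+z_1z_2)\le2q(1+\sqrt q)^2.\tag{14}$$

**Definition 5 (Spread and roughness).** The *spread* of $W$ is
$$v(W)=\inf Q\big(g\,e(X)-1\big).$$
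The infimum is over complex functions $g$ of $Y$ and independent auxiliary randomness such that $\mathbf E[g\,e(X)]=1$. The *roughness* is $j(W)=\max\{Q(s_+),Q(s_-)\}$, where
$$s_\pm=\frac{\pi_Y(X\pm1)}{\pi_Y(X)}-1$$
are the *scores*. A channel has *type* $(v,j)$ if $v(W)\le v$ and $j(W)\le j$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$. Represent $D=X-X'$ by an integer in $(-r/2,r/2]$. For $\theta\in\frac{2\pi}r\mathbb Z\cap(-\pi,\pi]$, put
$$\varphi(\theta)=\mathbf E\,e^{i\theta D}=\mathbf E\big|\mathbf E[e^{i\theta X}\mid Y]\big|^2,\qquad\varphi_1=\varphi(2\pi/r).$$
For $r=2$ and uniform input, $\varphi_1$ is the squared maximal correlation studied in [2].

**Lemma 6 (Evolution of the parameters).** If $W$ has type $(v,j)$, then
$$W^-\text{ has type }\big(2v(1+\sqrt v)^2,\ j/2\big),\qquad W^+\text{ has type }\big(v/2,\ 2j(1+\sqrt j)^2\big).\tag{15}$$
Moreover,
$$\mathbf ED^2\le r^2v,\qquad\mathbf ED^4\le4r^4v^2,\qquad\varphi_1\ge1-2\pi^2v,\tag{16}$$
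$$\varphi(\theta)\le\big(1+\theta^2/(3j)\big)^{-1}.\tag{17}$$

*Proof.* Take two copies of $W$, with admissible $g_1,g_2$. For $W^-$, use $g=g_1g_2$. For $W^+$, use $g=\frac12\big(g_2+\bar g_1e(-X_1-X_2)\big)$, so that $g\,e(X_2)$ is the average of $g_2e(X_2)$ and $\overline{g_1e(X_1)}$.

The score of a sum of independent inputs is the conditional expectation of the average of their scores, given the sum and the outputs. The scores of $W^+$ are $(1+s_\mp^{(1)})(1+s_\pm^{(2)})-1$. Thus (14) gives (15).

Next let $z=g\,e(X)-1$ and $z'=g\,e(X')-1$. Since $\big||g|-1\big|\le\min\{|z|,|z'|\}$,
$$4|D|/r\le|e(X)-e(X')|\le2|z|+2|z'|.$$
Taking $L^2$ and $L^4$ norms gives the first two bounds in (16). The third follows from $\cos x\ge1-x^2/2$.

Finally, let $\zeta=e^{i\theta X}\,\overline{\mathbf E[e^{i\theta X}\mid Y]}$, and abbreviate $\varphi=\varphi(\theta)$. Then $\mathbf E\zeta=\mathbf E|\zeta|^2=\varphi$ and $\mathbf E[\zeta s_+]=(e^{-i\theta}-1)\varphi$. By the Cauchy–Schwarz inequality,
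$$|1-e^{i\theta}|^2\varphi^2\le j(\varphi-\varphi^2).$$
Since $|1-e^{i\theta}|^2\ge\theta^2/3$, this proves (17). ∎

By (15), the product $vj$ grows very slowly while both parameters are small. The next lemma cancels this growth with a bounded number of prescribed steps.

**Lemma 7 (Restoring the product).** For each sufficiently large $M$, there are $k_0$ and $\varepsilon_0>0$, depending only on $M$, with the following property. Suppose $W$ has type $(v,j)$, where $r^2vj=2M$ and $v,j\le\varepsilon_0$. Then some sequence of at most $k_0$ polar steps leads to a channel of type $(v',j')$ with
$$r^2v'j'=M,\qquad|\log(v'/v)|\le k_0+2.$$

*Proof.* Provided in Appendix B. ∎

### B. The lower bound

**Theorem 3 (Slow polarization).** For every $G$, there is a DMC $W$ with input alphabet $G$ such that
$$\mathbf E\,\Psi(W_n)\ge c\,2^{-Cn/\log^2r}\qquad\text{for all }n\ge0.$$

*Proof.* Example 1 covers bounded $r$, so assume that $r$ exceeds a large absolute constant.

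The group $G$ contains a copy of $\mathbb Z_r$. If the noise of an additive channel is supported there, every posterior of every $W_n$ is supported on a coset of $\mathbb Z_r$. For such channels, (2) gives $\Psi_K\ge\Psi_{K\cap\mathbb Z_r}$. It therefore suffices to treat $G=\mathbb Z_r$.

Let $Y=X+Z$, with $\mathbf P(Z=z)$ proportional to $\exp(-|z|/\sqrt r)$ for $-r/2<z\le r/2$. The scores are bounded by $2/\sqrt r$, and $\mathbf EZ^4\le Cr^2$. The choice $g=e(-Y)/\mathbf E\,e(-Z)$ shows that $W$ has type $(C/r,C/r)$.

Fix a large absolute constant $M$, and put $L=\lfloor\log r\rfloor$. Call a channel *central* if it has a type $(v,j)$ with
$$r^2vj=M,\qquad|\log(rv)|\le L/8.$$
The initial channel is central.

Run $L^2$ steps from a central channel. Let $S_t$ be the number of minus steps less the number of plus steps up to time $t$. Consider the event that $\log(rv)+S_t$ stays in $[-L/4,L/4]$ and ends in $[-L/16,L/16]$. By Donsker's theorem, its probability is at least an absolute constant, uniformly over the starting point.

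On this event, (15) shows inductively that the channel at time $t$ has type $(\sqrt2\,2^{S_t}v,\ \sqrt2\,2^{-S_t}j)$. Indeed, both entries are at most $2Mr^{-3/4}\le r^{-1/2}$, and the accumulated error factor is at most
$$(1+r^{-1/4})^{2L^2}\le\sqrt2.$$
With further probability at least $2^{-k_0}$, the next steps are those prescribed by Lemma 7. They lead to a central channel, since $k_0+3\le L/16$. Both parameters remain below $r^{-1/2}$ during these steps.

Each such round lasts at least $L^2$ steps and succeeds with conditional probability at least $c$. Consequently,
$$\mathbf P\big(v(W_n)\le r^{-1/2},\ j(W_n)\le r^{-1/2}\big)\ge c^{\,n/L^2+1}.$$

It remains to show that a channel of type $(r^{-1/2},r^{-1/2})$ has $\Psi\ge\frac14$. First,
$$\mathbf E\max_x\pi_Y(x)\le1/r+\mathbf E|s_+|\le\tfrac12,$$
so $\Psi_{\{0\}}=H(X\mid Y)\ge1$. Next let $K\ne\{0\}$, and let $\bar\pi_Y$ be the average of $\pi_Y$ over translations by $K$. The bracket in (2) equals the expected relative entropy of $\pi_Y$ with respect to $\bar\pi_Y$. The character $e$ has mean zero under $\bar\pi_Y$. Pinsker's inequality and (16) therefore give
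$$\Psi_K\ge\tfrac12\mathbf E\|\pi_Y-\bar\pi_Y\|_1^2\ge\tfrac12\varphi_1\ge\tfrac14.\qquad∎$$

Theorems 2 and 3 together give the main conclusion.

**Corollary 1 (Scaling exponent of a group).** For every finite Abelian group $G$ of exponent $r\ge2$,
$$c\log^2r\le\mu(G)\le C\log^2r.$$
By contrast, $\mu(W^\Gamma)\le\mu_0$ for every channel $W$ over every $G$.

## VI. The Construction of Polar Codes

Let $W$ be a DMC, and let $U_1,\dots,U_N$ be the transformed inputs of $N=2^n$ copies. The channels $(U_i\mid U_1,\dots,U_{i-1},Y)$ are the $N$ equally likely values of $W_n$.

A polar code is specified by subgroups $K_1,\dots,K_N$, as in [11], [12]. Write $U_i=t_i+f_i$, where the message symbol $t_i$ ranges over a fixed set of coset representatives and $f_i\in K_i$ is frozen. The rate is $R=\frac1N\sum_i\log|G/K_i|$.

The successive cancellation decoder estimates $U_i\bmod K_i$ from $Y$ and the previous symbols, and then recovers $U_i$ using $f_i$. It takes $O(|G|^2N\log N)$ arithmetic operations.

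**Theorem 4 (Block length).** For each $0<\beta<\frac12$, there is a constant $C_\beta$ with the following property. Let $W$ be a DMC with input alphabet $G$, let $0<\varepsilon<1$, and put $\mu=\mu_0\log^2r$. If
$$N=2^n\ge\big(2\log|G|/\varepsilon\big)^{C_\beta\mu},$$
then some polar code of length $N$ has rate at least $I(W)-\varepsilon$ and average block error probability at most $2^{-N^\beta}$ under successive cancellation.

If each position may apply its own fixed element of $\Gamma$ before transmission, the same holds with $\mu=\mu_0$ and with $\Gamma$-invariant subgroups $K_i$.

*Proof.* Provided in Appendix C. ∎

**Corollary 2 (Multiple-access channels).** For every discrete memoryless multiple-access channel with $m$ binary users, polar codes with joint successive cancellation achieve a sum rate within $\varepsilon$ of the symmetric sum capacity, with error probability at most $2^{-N^{0.49}}$, at every block length $N=2^n\ge(2m/\varepsilon)^C$.

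*Proof.* Apply Theorem 4 with $G=\mathbb F_2^m$ and $r=2$. Choose the coset representatives to form a coordinate subspace complementary to $K_i$. Each message bit then belongs to one user. The transform acts on each coordinate separately, so the users can encode separately. ∎

**Remark 1 (Converse for the gap to capacity).** Let $p_i$ be the minimum error probability for $U_i\bmod K_i$, given $Y$ and the true previous symbols. Suppose $\sum_ip_i\le1$, a union-bound criterion of the kind used in [4]. Averaging (2) over $i$ and applying Fano's inequality gives
$$I(W)-R\ge\mathbf E\,\Psi(W_n)-2h_2(1/N)-\frac{2\log|G|}N,$$
where $h_2$ is the binary entropy function. For large $r$, the channel of Theorem 3 therefore forces a gap of at least $cN^{-C/\log^2r}$ on all sufficiently long unscrambled codes meeting this criterion.

## VII. Conclusion

Up to absolute constants, the worst-case scaling exponent of Arıkan's transform over a finite Abelian group depends only on the largest order of an element. Adding binary users does not change its order of magnitude. Long cyclic subgroups slow polarization, and scrambling the inputs removes that loss. The constants obtained from Lemma 5 are far too large for practical use. It remains open whether $\mu(\mathbb F_2^m)$ equals $\mu(\mathbb F_2)$, and whether $\mu(\mathbb Z_r)/\log^2r$ converges.

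## Appendix A: Proof of Lemma 4

Take four copies of $W$, and put $S=X_1+X_2+X_3+X_4$. Define
$$P=(X_1+X_3\mid S,Y),\qquad P'=(X_1+X_3\mid X_1+X_4,\ X_2+X_3,\ Y).$$
Then $P\equiv W^{-+}$ and $P'\equiv W^{+-}$. The channel $P'$ refines $P$, and $H(P)-H(P')=J(W)$. We first prove
$$a(W^+,W^-)\le J(W)+16\,\sigma(W).\tag{18}$$

Fix $Y=y$. Until (18) is proved, all channels and all their independent copies are formed from the four posteriors for this same $y$. Put
$$s=\sum_{i=1}^4\Delta(X_i),\qquad J_y=H(P)-H(P').$$
Their averages over $y$ are $4\sigma(W)$ and $J(W)$. Let $F=(X_3\mid X_3+X_4)$ and $B=X_1+X_2$. Lemma 2 gives $a(F,F)\le s$ and $a(P,P)\le s$. By (5),
$$a(F,B)\le a(F,P)+a(P,P')+a(P',B).$$
We bound the three terms in turn.

1. The channel $(X_1\mid X_1+X_2)\boxplus F$ refines $P$. By (6) and (4), $a(F,P)\le a(F,F)\le s$.

2. By (6), $a(P,P')\le a(P,P)+J_y\le s+J_y$.

3. Up to adding a function of the output, $P'$ is $(X_1\mid X_1+X_4)\boxplus(-X_2\mid X_2+X_3)$. By (4)–(6),
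$$a(P',B)\le a(X_1,X_1)+a(-X_2,X_2)\le2s.$$
Here we used $a(-X_2,X_2)=d(X_2,X_2)\le2d(X_2,-X_2)=2\Delta(X_2)$.

Thus $a(F,B)\le J_y+4s$. The channel $F$ depends only on $(y_3,y_4)$, and $B$ only on $(y_1,y_2)$. The average of $a(F,B)$ over $y$ is therefore $a(W^+,W^-)$, which proves (18).

Now restore $Y$ as part of the output. Since $-W^+\equiv W^+$, (5) and (7) give
$$a(P',P)=a(W^+\boxplus W^+,W^{-+})\le2a(W^+,W^{-+})\le4a(W^+,W^-).$$
By (6) and (18),
$$\Delta(W^{+-})=a(P',P')\le a(P',P)+J(W)\le5J(W)+64\,\sigma(W).\qquad∎$$

## Appendix B: Proof of Lemma 7

Put $\omega^2=r^2v$ and $\delta=2^{-11}$, so that $j=2M/\omega^2$. The number of steps used below depends only on $M$. We choose $\varepsilon_0$ last, small enough that $\omega\ge1$, that $\varphi_1\ge\frac12$, and that the error factors in (15) have product at most $2$ along these steps.

**Case 1: $\mathbf ED^2\le\delta\omega^2$.** Take $g=e(-X')/\varphi_1$. Then $z=g\,e(X)-1=(e(D)-\varphi_1)/\varphi_1$. Using $|e(D)-1|\le2\pi|D|/r$ and (16), we obtain
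$$\mathbf E|z|^2\le16\pi^2\delta v\le v/8,\qquad\mathbf E|z|^4\le Cv^2.$$
Apply $\log m$ plus steps, where $m$ is a large absolute power of two. The construction in Lemma 6 produces an average of $m$ independent variables, each distributed as $z$ or $\bar z$. By (13) and (15), the resulting channel has type $(v/(4m),\,2mj)$, as required.

**Case 2: $\mathbf ED^2>\delta\omega^2$.** Write $t=\theta\omega$. If $t^2\le\delta$, then (16) and the bound $1-\cos x\ge x^2/2-x^4/24$ give
$$1-\varphi(\theta)\ge\delta t^2/2-t^4/6\ge\delta t^2/4.$$
For all $t$, (17) gives $\varphi(\theta)\le(1+t^2/(6M))^{-1}$.

Let $V=W^{\boxplus m}$, where $m\ge2$ is a power of two, and let $p$ denote its random posterior. The channel $V$ has type $(2mv,j/m)$. By Parseval's identity,
$$\mathbf E\sum_x|p(x+1)-p(x)|^2\le\frac1r\sum_\theta\theta^2\varphi(\theta)^m=\frac h{2\pi\omega^3}\sum_{t\ne0}t^2\varphi(t/\omega)^m,$$
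where $h=2\pi\omega/r$ is the spacing of the values of $t$. The summand is at most
$$\frac8{\delta m}e^{-\delta mt^2/8}\quad\text{if }t^2\le\delta,\qquad\frac{6M\,(1+\delta/(6M))^{2-m}}{1+t^2/(6M)}\quad\text{if }t^2>\delta.$$
Both bounds decrease in $|t|$, so $h$ times their sums over $t\neq0$ is at most the corresponding integrals. The first integral is $Cm^{-3/2}$, and the second decays exponentially in $m$. Choosing $m$ large in terms of $M$ yields
$$\mathbf E\sum_x|p(x+1)-p(x)|^2\le C(m\omega^2)^{-3/2},\tag{19}$$
with $C$ independent of $M$.

From now on, $X$, $Y$ and $s_\pm$ refer to $V$. By (16), there is a function $x_0(Y)$ whose mean squared cyclic distance from $X$ is at most $2m\omega^2$. Put $\ell=M^{1/3}\omega\sqrt m$, and split $\mathbf E|s_\pm|$ according to whether $X$ lies within distance $\ell$ of $x_0(Y)$.

That window contains at most $3\ell$ points, and $X$ falls outside it with probability at most $2M^{-2/3}$. The Cauchy–Schwarz inequality and (19) give
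$$\mathbf E|s_\pm|\le\big(3\ell\,C(m\omega^2)^{-3/2}\big)^{1/2}+\big(2M^{-2/3}j/m\big)^{1/2}\le CM^{-1/3}\sqrt{j/m}.$$
Since $\mathbf Es_\pm^4\le4(j/m)^2$, Hölder's inequality gives
$$\mathbf Es_\pm^2\le(\mathbf E|s_\pm|)^{2/3}(\mathbf Es_\pm^4)^{1/3}\le CM^{-2/9}\,\frac jm\le\frac j{8m},$$
provided that $M$ exceeds an absolute constant.

Apply eight more minus steps, and put $m'=256m$. By (13), the roughness becomes at most $j/(4m')$. By (15), the spread is at most $2m'v$. Thus $W^{\boxplus m'}$ has type $(2m'v,\ j/(4m'))$, as required. ∎

## Appendix C: Proof of Theorem 4

For the scrambled statement, replace $W$ by $W^\Gamma$ and $\Psi$ by $\Psi_\Gamma$ throughout. Put $\ell=\log|G|$. Choose $0<\alpha<\frac12$ and an integer $k>4$, depending only on $\beta$, such that
$$\beta':=(1-2\alpha)\big(\tfrac12-\tfrac2k\big)>\beta.$$
Let $n_1=\lceil\alpha n\rceil$, $h=n_1/\mu$ and $b=\lfloor h/2^{k+2}\rfloor$. The hypothesis gives $h\ge\alpha C_\beta\log(2\ell/\varepsilon)$, so $n$, $h$ and $b$ are large when $C_\beta$ is large.

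*First stage.* Discard a path if $\Psi(W_{n_1})>2^{-h}$. By the first bound in (12) and Markov's inequality, this has probability at most $2\sqrt\ell\,2^{-h/2}$. On each remaining path, let $K$ attain the minimum at time $n_1$.

For a later channel $V$ on that path, let $p(V)$ be the minimum error probability for $X\bmod K$, and put $x(V)=-\log p(V)$. Minimum error probability is at most conditional entropy, so $x(W_{n_1})\ge h$. Each polar step at most doubles $p$.

*Second stage.* Suppose $V'$ is obtained from $V$ by $k$ steps, of which $w$ are plus steps. Consider two input vectors in $(G/K)^{2^k}$ that agree on all revealed linear forms but differ in the input of $V'$. They differ in at least $2^w$ positions. This follows by induction: at a minus step at least one of the two constituent inputs must differ, and at a plus step both must differ.

Estimate each of the $2^k$ inputs separately, and then use minimum-distance decoding. An error requires at least $\lambda=2^{\max(w-1,0)}$ wrong estimates. Therefore
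$$p(V')\le2^{2^k}p(V)^\lambda,\qquad x(V')\ge\lambda\big(x(V)-2^k\big).\tag{20}$$

Divide the remaining steps into epochs of $bk$ steps, leaving fewer than $bk$ steps at the end. Discard the path if some epoch has fewer than $b(k-1)/2$ plus steps. There are $O_\beta(\mu)$ epochs, so by Hoeffding's inequality this has probability $O_\beta(\mu)e^{-b/(2k)}$.

On a retained path, (20) shows that an epoch starting at $x\ge h$ ends at a value of at least
$$2^{b(k-3)/2}(x-b2^k)\ge2^{b(k-4)/2}x.$$
The leftover steps reduce $x$ by at most $bk\le h/8$. The epochs cover at least $(1-2\alpha)n$ steps. Hence $x(W_n)\ge2^{\beta'n}\ge N^\beta+n$.

*The code.* Assign $K_i=K$ to retained paths and $K_i=G$ to all others. By Lemma 1, a retained path has $\log|G/K|\ge I(W_{n_1})-2^{-h}$. Since $\mathbf E\,I(W_{n_1})=I(W)$,
$$I(W)-R\le2^{-h}+\ell\Big(2\sqrt\ell\,2^{-h/2}+O_\beta(\mu)e^{-b/(2k)}\Big).$$
We have $\mu\le\mu_0\ell^2$, so this is at most $\varepsilon$ when $C_\beta$ is large enough.

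Choose the frozen symbols uniformly at random. Then $(U_1,\dots,U_N)$ is uniform, and the union bound gives error probability at most $N\,2^{-N^\beta-n}=2^{-N^\beta}$. Some fixed choice of the frozen symbols, and of the scrambling automorphisms when present, does at least as well. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[2] N. Goela and M. Raginsky, "Channel polarization through the lens of Blackwell measures," arXiv:1809.05073.

[3] V. Guruswami and P. Xia, "Polar codes: Speed of polarization and polynomial gap to capacity," *IEEE Trans. Inf. Theory*, 2015.

[4] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling of polar codes," arXiv:1304.4778.

[5] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, 2016.

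[6] H.-P. Wang, T.-C. Lin, A. Vardy, and R. Gabrys, "Sub-4.7 scaling exponent of polar codes," arXiv:2204.11683.

[7] V. Guruswami and A. Velingker, "An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets," *Proc. CCC*, 2015.

[8] D. Goldin and D. Burshtein, "On the finite length scaling of $q$-ary polar codes," *IEEE Trans. Inf. Theory*, 2018.

[9] J. Błasiok, V. Guruswami, P. Nakkiran, A. Rudra, and M. Sudan, "General strong polarization," *J. ACM*, 2022.

[10] W. Park and A. Barg, "Polar codes for $q$-ary channels, $q=2^r$," *IEEE Trans. Inf. Theory*, 2013.

[11] A. G. Sahebi and S. S. Pradhan, "Multilevel channel polarization for arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2013.

[12] E. Abbe and E. Telatar, "Polar codes for the $m$-user multiple access channel," *IEEE Trans. Inf. Theory*, 2012.

[13] R. Nasser, "On the convergence of the polarization process in the noisiness/weak-$*$ topology," arXiv:1810.10821.

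[14] E. Şaşoğlu, E. Telatar, and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," *Proc. IEEE ITW*, 2009.

[15] H.-P. Wang and I. Duursma, "Polar codes' simplicity, random codes' durability," *IEEE Trans. Inf. Theory*, 2021.

[16] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[17] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

[18] Correia, "Optimal logarithmic exponents for the bounded-torsion polynomial Freiman–Ruzsa conjecture, the $U^3(\mathbb F_p^n)$ inverse theorem, and a six-variable ternary bound," preprint, 2026, as cited in arXiv:2612.50746.

[19] E. Abbe, C. Sandon, V. Shashkov, and M. Viazovska, "Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity," arXiv:2411.13493.

[20] E. Arıkan, "Entropy polarization in butterfly transforms," *Digital Signal Processing*, 2021.

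[21] S. M. Sriramu, L. Gavalakis, I. Kontoyiannis, and A. B. Wagner, "Polarization on bounded Euclidean spaces and more general compact groups," arXiv:2610.32760.

[22] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[23] B. Green, F. Manners, and T. Tao, "Sumsets and entropy revisited," *Random Structures & Algorithms*, 2025.

[24] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.
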